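# A modified Dai–Yuan algorithm for uniformly continuous monotone equations without exact solutions: a classification of the constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse signal recovery leads to monotone equations $F(x)=0$ over a closed convex set $C\subset\mathbb R^n$. Ahmed et al. proved that their modified Dai–Yuan projection method converges if $F$ is Lipschitz continuous and has a zero in $C$. We determine when the existence of a zero can be replaced by $\inf_C\|F\|=0$, the weakest condition under which approximate solutions of every accuracy exist. Convergence here means that the smaller of the residual norms at the iterate and at the accepted trial point has lower limit zero. The replacement is valid for all uniformly continuous monotone mappings and all starting points if and only if $n\le2$, or $C=\mathbb R^n$, or $C$ lies within a bounded distance of a line. With one more line search test, the same holds for the residuals at the iterates alone. For arbitrary $C$, it suffices that $\inf_C(1+\|u\|)\|F(u)\|=0$, or that $\inf_C\|F\|=0$ and $-F$ points into $C$. For the original line search, counterexamples show that the trial points cannot be ignored and that no unbounded growth of the local Lipschitz constants can be allowed.

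**Keywords:** compressed sensing; conjugate gradient method; monotone equations; projection method; global convergence

**Mathematics Subject Classification:** 65K10, 65H10, 47H05

## 1. Introduction

A sparse solution of an underdetermined system $\mathcal Ax=h$ is commonly sought by minimizing $\frac12\|\mathcal Ax-h\|^2+\tau\|x\|_1$. Splitting $x$ into positive and negative parts [2] turns this into the minimization of a convex quadratic $Q$ over a nonnegative orthant. As in [3], the optimality conditions can be written as

$$F(x):=\min\{x,\alpha\nabla Q(x)\}=0,\qquad x\ge0,\tag{1.1}$$

with $\alpha>0$. For small $\alpha$, this is an instance of the problem

$$F(x)=0,\qquad x\in C,\tag{1.2}$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\qquad\forall x,y\in\mathbb R^n.\tag{1.3}$$

These conditions on $C$ and $F$ are assumed throughout.

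Low-memory methods for (1.2) combine conjugate gradient (CG) directions with the hyperplane projection of Solodov and Svaiter [5]; see [6] for the constrained version. Ahmed et al. [1] built such a method on the Dai–Yuan (DY) parameter [4]. Their main result, [1, Theorem 3.4], states that

$$\liminf_{k\to\infty}\|F(x_k)\|=0\tag{1.4}$$

if (1.2) has a solution and $F$ is Lipschitz continuous.

For related methods, the Lipschitz condition is known to be unnecessary. Ibrahim et al. [7] removed it for pseudomonotone mappings. More recently, Hamiss et al. [8] removed it for a spectral CG method, and Sun et al. [9] did so for a restarted accelerated extragradient method. These analyses keep the assumption that a solution exists.

Problems without solutions have mostly been studied for iterations of a nonexpansive operator; see Pazy [10], Bruck and Reich [11], and Moursi [12]. That theory does not cover the method of [1], whose directions have memory and whose line search depends discontinuously on the iterate. The constraint is a further difficulty, since (1.2) asks for $F$ itself to be small, and not only the residual of a variational inequality.

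Clearly, (1.4) requires

$$\inf_{u\in C}\|F(u)\|=0.\tag{1.5}$$

We ask when (1.5) is also sufficient. Let $r_k$ be the smaller of the residual norms at $x_k$ and at the accepted trial point. For uniformly continuous monotone $F$, the contributions are as follows:

- Condition (1.5) guarantees $\liminf r_k=0$, for every such $F$ and every starting point, exactly when $n\le2$, or $C=\mathbb R^n$, or $C$ lies within a bounded distance of a line (Theorem 3.4).
- On these sets, with one more line search test, (1.4) is equivalent to (1.5) (Corollary 3.5).
- On an arbitrary set $C$, two conditions are given that ensure $\liminf r_k=0$ without a solution. One is implied by solvability, and the other covers (1.1) for smooth convex losses that are bounded below (Theorem 3.3 and Remark 3.7).

For the unmodified method, we also show that the trial points are needed in these statements (Proposition 4.4). Moreover, once solvability is dropped, the Lipschitz condition cannot simply be removed as in [7–9] (Proposition 4.3).

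To our knowledge, no such classification of constraint sets has appeared before. Two of its ingredients have classical origins. Comparing a discrete scheme with a monotone flow is a standard device [13]. The first counterexamples exploit the fact that a stationary sequence of a convex function need not be minimizing [14].

Section 2 states the algorithm. Section 3 contains the convergence results, Section 4 the counterexamples, and Section 5 the conclusions.

## 2. Motivation and algorithm

The projection $P_C$ onto $C$ satisfies

$$(x-P_C(x))^T(u-P_C(x))\le0,\qquad\|P_C(x)-u\|\le\|x-u\|,\qquad\forall u\in C.\tag{2.1}$$

Write $F_k=F(x_k)$, $s_k=\vartheta_kd_k$, $\psi_k=x_k+s_k$ and $G_k=F(\psi_k)$. The two cases of the direction in [1, (2.6)–(2.8)] can be combined as

$$d_0=-F_0,\qquad d_{k+1}=-(1+\mu_k)F_{k+1}+\bigl(1-(1+t)\vartheta_k\mu_k\bigr)\beta_k^{MDY}d_k,\tag{2.2}$$

where

$$\bar y_k=G_k-F_k+\gamma\|F_{k+1}\|\frac{s_k}{\|s_k\|},\qquad\beta_k^{MDY}=\frac{\|F_{k+1}\|^2}{d_k^T\bar y_k},\qquad\mu_k=\frac{\max\{0,F_{k+1}^Td_k\}}{d_k^T\bar y_k}.$$

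The line search of [1] may accept a point at which $G_k$ is much smaller than $F_k$. We therefore allow an optional second test, of the kind used by Iusem and Svaiter [15], with a parameter $\sigma$. **The choice $\sigma=0$ gives the iteration of [1].**

**Algorithm 1. Modified Dai–Yuan method**

**Input:** $x_0\in C$, $\beta,\delta\in(0,1)$, $\phi\in(0,2)$, $\gamma,t>0$ and $\sigma\in[0,1)$. Set $k=0$.

1. If $F_k=0$, stop. Otherwise compute $d_k$ by (2.2).
2. Let $\vartheta_k$ be the largest $\vartheta\in\{1,\beta,\beta^2,\dots\}$ such that
$$-F(x_k+\vartheta d_k)^Td_k\ge\max\bigl\{\delta\vartheta\|F(x_k+\vartheta d_k)\|\|d_k\|^2,\ \sigma\|F_k\|^2\bigr\}.\tag{2.3}$$
3. If $G_k=0$, stop. Otherwise set
$$x_{k+1}=P_C(x_k-\lambda_kG_k),\qquad\lambda_k=\phi\,\frac{G_k^T(x_k-\psi_k)}{\|G_k\|^2}.$$
4. Increase $k$ by one and return to Step 1.

We study the property

$$\liminf_{k\to\infty}r_k=0,\qquad r_k=\min\{\|F_k\|,\|G_k\|\}.\tag{2.4}$$

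If the algorithm stops, we set $r_k=0$ from then on. The version in [1] has a tolerance $\epsilon>0$. It stops when $\|F_k\|\le\epsilon$, or when $\psi_k\in C$ and $\|G_k\|\le\epsilon$.

The next lemma is essentially contained in [1].

**Lemma 2.1.** *With $\kappa=1+2/\gamma+(1+t)/\gamma^2$, the directions satisfy*

$$F_k^Td_k\le-\|F_k\|^2,\qquad\|F_k\|\le\|d_k\|\le\kappa\|F_k\|.\tag{2.5}$$

*Proof.* The case $k=0$ is clear. By (1.3), $d_k^T\bar y_k\ge\gamma\|F_{k+1}\|\|d_k\|$. Hence $0\le\mu_k\le1/\gamma$ and $0<\beta_k^{MDY}\|d_k\|\le\|F_{k+1}\|/\gamma$, which gives the upper bound on $\|d_{k+1}\|$.

If $\mu_k=0$, then $F_{k+1}^Td_k\le0$ and the descent inequality follows. If $\mu_k>0$, then

$$F_{k+1}^Td_{k+1}=-\bigl(1+(1+t)\vartheta_k\mu_k^2\bigr)\|F_{k+1}\|^2.$$

The lower bound on $\|d_{k+1}\|$ follows from the Cauchy–Schwarz inequality. □

Put $\hat G_k=G_k/\|G_k\|$ and $p_k=-\hat G_k^Ts_k$, so that $\lambda_kG_k=\phi p_k\hat G_k$.

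**Lemma 2.2.** *The line search is finite, and*

$$\delta\|s_k\|^2\le p_k\le\|s_k\|\le\frac1\delta,\qquad\|x_{k+1}-x_k\|\le\frac2\delta,\qquad r_k\ge\frac\sigma\kappa\|F_k\|.\tag{2.6}$$

*If $F$ is uniformly continuous, then for every $\epsilon>0$ there is $\ell_\epsilon>0$ such that $\|F_k\|\ge\epsilon$ implies $\|s_k\|\ge\ell_\epsilon$.*

*Proof.* Suppose that a trial point $\psi$ satisfies

$$\|\psi-x_k\|\le\frac1{3\kappa\delta},\qquad\|F(\psi)-F_k\|\le\frac{1-\sigma}{2\kappa}\|F_k\|.$$

By (2.5), the left side of (2.3) is at least $(1+\sigma)\|F_k\|^2/2$, while the first term on the right is at most $\|F_k\|^2/2$. Thus $\psi$ is accepted, and the search is finite. The bounds (2.6) follow from (2.1), (2.3) and (2.5).

If $F$ is uniformly continuous, choose $\varpi>0$ such that $\|x-y\|\le\varpi$ implies $\|F(x)-F(y)\|\le(1-\sigma)\epsilon/(2\kappa)$. Either $\vartheta_k=1$, or $\vartheta_k/\beta$ was rejected. We may therefore take $\ell_\epsilon=\min\{\epsilon,\ \beta/(3\kappa\delta),\ \beta\varpi\}$. □

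## 3. Convergence results

In this section, the Lipschitz condition of [1] is replaced by the following assumption.

**Assumption U.** The monotone mapping $F$ is uniformly continuous on $\mathbb R^n$.

We say that $-F$ *points into* $C$ if, for every $x\in C$, the vector $-F(x)$ belongs to the tangent cone $\overline{\mathbb R_+(C-x)}$. This is automatic for $C=\mathbb R^n$. For $\epsilon>0$, put

$$c_\epsilon=\tfrac14(2-\phi)\delta\ell_\epsilon^2,\qquad\Delta_\epsilon=\tfrac12\phi(2-\phi)\delta^2\ell_\epsilon^4.$$

**Lemma 3.1.** *Let Assumption U hold and let $u\in C$. If $r_k\ge\epsilon$ and $\hat G_k^T(\psi_k-u)\ge-c_\epsilon$, then*

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\Delta_\epsilon.$$

*Proof.* By (2.1),

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\phi p_k\bigl[(2-\phi)p_k+2\hat G_k^T(\psi_k-u)\bigr].$$

Since $p_k\ge\delta\ell_\epsilon^2$, the bracket is at least $(2-\phi)p_k/2$. □

**Lemma 3.2.** *Let Assumption U hold, and let $u\in C$, $m\ge0$ and $\epsilon>0$. Suppose that either*

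1. *$\|F(u)\|\,(\|x_m-u\|+1/\delta)\le\epsilon c_\epsilon$, or*
2. *$-F$ points into $C$ and $\|F(u)\|\le\epsilon c_\epsilon/\ell_\epsilon$.*

*Then $r_k<\epsilon$ for some $k$ with $m\le k\le m+\|x_m-u\|^2/\Delta_\epsilon$.*

*Proof.* Suppose that $r_k\ge\epsilon$ throughout this range.

**Case 1.** By monotonicity and (2.6),

$$\hat G_k^T(\psi_k-u)\ge-\frac{\|F(u)\|}{\epsilon}\Bigl(\|x_k-u\|+\frac1\delta\Bigr).$$

By induction, Lemma 3.1 applies at every step in the range. The squared distance to $u$ then becomes negative, which is impossible.

**Case 2.** We replace $u$ by a moving point. Let $y'=-F(y)$ and $y(0)=u$. By monotonicity, the distance between two solutions of this differential equation is nonincreasing. Hence $y$ is unique, and comparison with its time shifts gives $\|F(y(\tau))\|\le\|F(u)\|$. In particular, $y$ exists for all $\tau\ge0$.

Nagumo's theorem [16] states that a continuous field lying in the tangent cone of a closed convex set has, from each point of the set, a local trajectory within the set. Thus $y(\tau)\in C$ for all $\tau\ge0$.

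Put $\tau_k=\sum_{i=m}^{k-1}\lambda_i$ and $R_k=\|x_k-y(\tau_k)\|$. For $0\le s\le\lambda_k$, write $x=x_k-sG_k$ and $y=y(\tau_k+s)$. Since $s\|G_k\|\le2p_k$, we have $\|x-\psi_k\|\le\|s_k\|$. Monotonicity between $\psi_k$ and $y$ gives

$$\begin{aligned}\frac12\frac{d}{ds}\|x-y\|^2&=-(G_k-F(y))^T(x-y)\\&\le-(G_k-F(y))^T(x-\psi_k)\\&\le-\|G_k\|p_k+s\|G_k\|^2+\|F(u)\|\|s_k\|.\end{aligned}$$

Integrating, and using (2.1) with $y(\tau_{k+1})\in C$, we obtain

$$R_{k+1}^2\le R_k^2-\phi p_k\Bigl[(2-\phi)p_k-\frac{2\|F(u)\|\|s_k\|}{\|G_k\|}\Bigr].$$

The fraction is at most $(2-\phi)\delta\ell_\epsilon\|s_k\|/2\le(2-\phi)p_k/2$. Hence $R_{k+1}^2\le R_k^2-\Delta_\epsilon$, and we reach the same contradiction. □

Applying Lemma 3.2 for every $m$ and $\epsilon$ gives a result for arbitrary constraint sets.

**Theorem 3.3.** *Let Assumption U hold. Then (2.4) holds for every $x_0\in C$ if either*

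1. *$\inf_{u\in C}(1+\|u\|)\|F(u)\|=0$, or*
2. *$-F$ points into $C$ and $\inf_C\|F\|=0$.*

The main theorem identifies the sets on which (1.5) alone is enough.

**Theorem 3.4.** *Fix any parameters of Algorithm 1. For a nonempty closed convex set $C\subset\mathbb R^n$, the following are equivalent:*

*(a) Property (2.4) holds for every $x_0\in C$ and every $F$ that satisfies Assumption U and $\inf_C\|F\|=0$.*

*(b) Property (2.4) holds for every $x_0\in C$ and every 1-Lipschitz mapping $F$ that is the gradient of a convex function and satisfies $\inf_C\|F\|=0$.*

*(c) Either $n\le2$, or $C=\mathbb R^n$, or $C$ lies within a bounded distance of a line.*

*Proof.* Clearly (a) implies (b). That (b) implies (c) is proved in Section 4.1. Here we show that (c) implies (a). The case $C=\mathbb R^n$ is covered by Theorem 3.3.

Suppose that (2.4) fails. Then $r_k\ge\epsilon$ for all $k$, for some $\epsilon>0$. By Lemma 3.2(1), for any indices $k_j$,

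$$v_j\in C,\quad F(v_j)\to0\quad\Longrightarrow\quad\|x_{k_j}-v_j\|\to\infty.\tag{3.1}$$

Choose $u_j\in C$ with $F(u_j)\to0$. Then $\|u_j\|\to\infty$, and we may assume that $u_j/\|u_j\|\to w$. Since $C$ is closed and convex, $C+\mathbb R_+w\subset C$. Dividing $(F(x)-F(u_j))^T(x-u_j)\ge0$ by $\|u_j\|$ and passing to the limit gives

$$w^TF(x)\le0,\qquad\forall x\in\mathbb R^n.\tag{3.2}$$

Write $z(x)=w^Tx$ and $z_k=z(x_k)$, and let $P$ be the orthogonal projection onto $w^\perp$. The vector $N_k=x_k-\lambda_kG_k-x_{k+1}$ is an outward normal to $C$ at $x_{k+1}$, so $w^TN_k\le0$. Therefore

$$z_{k+1}-z_k\ge-\phi p_kw^T\hat G_k\ge0.\tag{3.3}$$

Monotonicity and (3.2) also give

$$\hat G_k^T(\psi_k-u_j)\ge-\frac{\|F(u_j)\|}\epsilon\|P(\psi_k-u_j)\|\qquad\text{if }z(\psi_k)\le z(u_j).\tag{3.4}$$

Finally, if $z_k\to\infty$, then by (2.6) there are indices $k_j\to\infty$ such that, for large $j$,

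$$|z_{k_j}-z(u_j)|\le2/\delta.\tag{3.5}$$

**Case 1. $C$ lies within a bounded distance of a line.** This includes $n=1$. The line is parallel to $w$, so $P(C)$ is bounded. If $z_k\to\infty$, then (3.5) contradicts (3.1). If $\{z_k\}$ is bounded, then for one large $j$, (3.4) gives $\hat G_k^T(\psi_k-u_j)\ge-c_\epsilon$ for all $k$. Lemma 3.1 then applies at every step, which is impossible.

In the remaining cases $n=2$. We use orthonormal coordinates $(z,y)$ with $w=(1,0)$, write $x_k=(z_k,y_k)$, and denote the components of other vectors by superscripts.

**Case 2. $n=2$ and $\{z_k\}$ is bounded.** By (3.3), $\hat G_k^z\to0$, so $|\hat G_k^y|\to1$. Fix $j$ with $z(u_j)\ge\sup_kz(\psi_k)$ and $\|F(u_j)\|\le\epsilon/2$. Put $a_k=\psi_k^y-u_j^y$. By (3.4),

$$\hat G_k^T(\psi_k-u_j)=\hat G_k^ya_k+o(1)\ge-|a_k|/2.$$

Along the indices with $\hat G_k^ya_k<0$, this forces $a_k\to0$. Hence $\liminf_k\hat G_k^T(\psi_k-u_j)\ge0$, and Lemma 3.1 again gives a contradiction.

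**Case 3. $n=2$ and $z_k\to\infty$.** If $\|\xi_k\|\to\infty$ and $\inf_k\|F(\xi_k)\|>0$, then

$$\liminf_{k\to\infty}\frac{F(\xi_k)^T\xi_k}{\|F(\xi_k)\|\|\xi_k\|}\ge0.\tag{3.6}$$

To see this, normalize the inequality $F(\xi_k)^T(\xi_k-u_j)\ge-\|F(u_j)\|\|\xi_k-u_j\|$, let $k\to\infty$, and then let $j\to\infty$.

*Step 1: $y_k=o(z_k)$.* Fix $\theta\in(0,1)$, and consider large $k$ with $y_k\ge\theta z_k$. The vector $\psi_k/\|\psi_k\|$ has a nonnegative first component and a second component of at least $\theta/2$. By (3.2) and (3.6), $\hat G_k^y\ge-o(1)$. As $\hat G_k$ is a unit vector, $-\hat G_k^y\le-\theta\hat G_k^z$ for all large such $k$.

Also, $y_{k+1}>y_0$ and $(z_{k+1},y_0)\in C$, so $N_k^y\ge0$. With (3.3), this gives $y_{k+1}-y_k\le\theta(z_{k+1}-z_k)$. Since the steps are bounded, $y_k-\theta z_k$ is bounded above. The same argument applies to $-y_k$, and $\theta$ is arbitrary.

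*Step 2: the residuals have a limiting direction.* Points $\xi_k$ within a bounded distance of $x_k$ satisfy $\xi_k/\|\xi_k\|\to w$. By (3.2) and (3.6), $F^z(\xi_k)/\|F(\xi_k)\|\to0$ along any subsequence on which $\|F(\xi_k)\|$ is bounded away from zero. In particular, $F_k^z/\|F_k\|\to0$ and $\hat G_k^z\to0$.

Suppose that $F^y$ vanishes at a point $\xi_k\in[x_k,x_{k+1}]\subset C$ for infinitely many $k$. The preceding observation forces $F(\xi_k)\to0$ along these indices, contrary to (3.1). So $F_k^y$ eventually has one sign. After a reflection, $F_k/\|F_k\|\to(0,1)$. By (2.5), $s_k^y<0$ for large $k$. Since $-\hat G_k^Ts_k\ge\delta\ell_\epsilon^2$, it follows that $\hat G_k\to(0,1)$.

*Step 3: the iterates stay near the lower boundary.* For $z\ge z_0$, let $b(z)=\inf\{y:(z,y)\in C\}$. For large $k$, the unprojected point $(z_k',y_k')=x_k-\phi p_k\hat G_k$ satisfies

$$0\le z_k'-z_k=o(1),\qquad y_k'-y_k\le-\phi\delta\ell_\epsilon^2/2.$$

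Since $(z_k',y_k)\in C$, the unprojected point belongs to $C$ unless $y_k'<b(z_k')$.

If $b\equiv-\infty$, the projection is eventually inactive and $y_k/z_k\to-\infty$, contrary to Step 1. Otherwise $b$ is finite, convex and nonincreasing, and hence Lipschitz on $[z_0+1,\infty)$. Put $H_k=y_k-b(z_k)$. For large $k$, an inactive projection gives $H_{k+1}\le H_k$. An active projection implies that $H_k$, and hence $H_{k+1}$, is below a fixed constant. Thus $\{H_k\}$ is bounded.

By (3.5) and $u_j^y\ge b(z(u_j))$, the difference $u_j^y-y_{k_j}$ is bounded below. By (3.1), it tends to $+\infty$. Thus the direction of $u_j-x_{k_j}$ tends to $(0,1)$. For large $j$, monotonicity now gives

$$\|F(u_j)\|\ge\frac{F_{k_j}^T(u_j-x_{k_j})}{\|u_j-x_{k_j}\|}\ge\frac\epsilon2,$$

a contradiction. □

**Corollary 3.5.** *Let Assumption U hold.*

1. *If $\sigma>0$ and $C$ satisfies (c), then $\liminf\|F_k\|=0$ if and only if $\inf_C\|F\|=0$.*
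2. *If $C=\mathbb R^n$, then the unmodified algorithm of [1] stops for every tolerance $\epsilon>0$ if and only if $\inf\|F\|=0$.*

*Proof.* Necessity is immediate. Sufficiency follows from Theorem 3.4 and, for the first assertion, the last inequality in (2.6). □

**Remark 3.6.** The proofs use the directions only through (2.5), so they apply to every CG rule with that property. If $F$ is Lipschitz continuous and $\epsilon\le1$, then $\ell_\epsilon$ can be taken proportional to $\epsilon$. If, in addition, $-F$ points into $C$, Lemma 3.2 gives $r_k<\epsilon$ within $O(1+\|x_0-u\|^2\epsilon^{-4})$ iterations. Here $u\in C$ is any point whose residual norm is at most a small fixed multiple of $\epsilon^2$.

**Remark 3.7 (Signal recovery).** Let $Q$ be convex, with an $L$-Lipschitz gradient, and bounded below on $C=\mathbb R^n_+$. Take $0<\alpha\le1/L$ in (1.1). The mapping $x-F(x)=P_C(x-\alpha\nabla Q(x))$ is nonexpansive and takes values in $C$. Hence $F$ is monotone and 2-Lipschitz, and $-F$ points into $C$.

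For $x\in C$, we have $Q(x-F(x))\le Q(x)-\|F(x)\|^2/(2\alpha)$, so (1.5) holds. Thus Theorem 3.3 applies even if $Q$ has no minimizer, as happens for the logistic loss of strictly consistent sign measurements of a nonnegative signal. A small trial residual also yields a feasible approximate solution, because $\operatorname{dist}(\psi_k,C)\le\|G_k\|$ gives $\|F(P_C(\psi_k))\|\le3\|G_k\|$.

## 4. Counterexamples

All constructions in this section work for arbitrary admissible $\beta,\delta,\phi,\gamma$ and $t$.

We use the following standard facts [17]. For a finite convex function $f$, the mapping $F=I-\operatorname{prox}_f$ is 1-Lipschitz and is the gradient of a convex function, the Moreau envelope of $f$. It satisfies $F(x)\in\partial f(x-F(x))$, and $\|F(x)\|\le\|a\|$ for every $a\in\partial f(x)$.

### 4.1. The remaining constraint sets

**Lemma 4.1.** *Suppose that condition (c) of Theorem 3.4 fails. Then there are orthonormal vectors $w,e,\nu$, points $b_j\in C$ and unit vectors $n_j\to\nu$ such that:*

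1. *$\|b_j\|\to\infty$ and $b_j/\|b_j\|\to w$;*
2. *$n_j^T(x-b_j)\ge0$ for all $x\in C$;*
3. *$\operatorname{dist}(b_j+se,C)\to0$ for every $s\in\mathbb R$.*

*Proof.* Translate $C$ so that $0\in C$, with $0$ an interior point if there is one. As $C\ne\mathbb R^n$, it lies in a half-space $\{a^Tx\ge-1\}$ with $a\ne0$. As $C$ is unbounded, it has a unit recession direction $w_0$.

We may assume that $a$ and $w_0$ are not parallel. Indeed, if every possible $a$ is parallel to $w_0$, then every direction orthogonal to $a$ is a recession direction, and we replace $w_0$ by one of these.

Let $P_0$ be the projection onto $w_0^\perp$. Since $P_0(C)$ is unbounded, there are $c_j\in C$ with $\|P_0c_j\|\ge j^3$. With $Z_j=j\|c_j\|$, the segment from $Z_jw_0$ to $Z_jw_0+P_0c_j$ lies in $C$. If $C$ has empty interior, let $b_j$ be the midpoint of this segment and $e_j$ its unit direction.

Otherwise, using $n\ge3$, choose a two-dimensional subspace $E_j\subset w_0^\perp$ containing $P_0a$ and $P_0c_j$. The planar section $C\cap(Z_jw_0+E_j)$ contains $Z_jw_0$ in its relative interior and has diameter at least $j^3$. Moving from $Z_jw_0$ in the direction $-P_0a$, we meet its boundary within distance $O(Z_j)$.

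From there, follow the boundary for arc length $j^3$. A planar convex curve turns by at most $2\pi$, so some subarc of length $j$ turns by at most $2\pi/j^2$. Let $b_j$ be its midpoint and $e_j$ a one-sided unit tangent there.

In both cases, $b_j\in\partial C$, $w_0^Tb_j=Z_j$, $\|b_j\|=O(Z_j)$ and $e_j\perp w_0$. Also, $\operatorname{dist}(b_j+se_j,C)\to0$ for each $s$. Choose unit normals $n_j$ satisfying (2), and pass to a subsequence with $b_j/\|b_j\|\to w$, $e_j\to e'$ and $n_j\to\nu$. Since $w^Tw_0>0$, the vectors $w$ and $e'$ span a plane $E$.

The vector $w$ is a recession direction and $[0,b_j]\subset C$, so $\operatorname{dist}(b_j+sw,C)\to0$ for each $s$. By convexity of the distance, $\operatorname{dist}(b_j+v,C)\to0$ for all $v\in E$. Property (2) then gives $\nu\perp E$. Finally, take a unit vector $e\in E$ orthogonal to $w$. □

*Proof that (b) implies (c) in Theorem 3.4.* Suppose that (c) fails. We first run the algorithm on a mapping of norm at least one. We then create approximate zeros in $C$ without changing the run.

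*Step 1: the first mapping.* Take the objects of Lemma 4.1, and define $z$, $P$ and $N_k$ from $w$ as in Section 3. Put

$$M=8\kappa+8,\qquad\alpha_i=2^{-2i-4},\qquad D_i=(M+1/\delta+4)/\alpha_i.$$

Pass to a subsequence, indexed by $i\ge0$, for which the numbers $T_i=z(b_i)$ satisfy $T_0\ge2\kappa+2+2/\delta$ and

$$T_{i+1}\ge2T_i,\qquad\max\{\|Pb_i\|,D_i\}\le T_i,\qquad\|n_i-\nu\|\le\frac1{D_i},\qquad\operatorname{dist}(b_i\pm D_ie,C)\le\frac12.$$

Let $q$ be convex and piecewise linear, with slope $-2^{-i}$ on $[T_i,T_{i+1}]$ and slope $-1$ below $T_0$. Define

$$f_0(x)=\nu^Tx+q(z(x)),\qquad F^0=I-\operatorname{prox}_{f_0}.$$

Every value of $F^0$ has the form $\nu-gw$ with $0<g\le1$, so $1\le\|F^0\|\le2$.

Run Algorithm 1 on $F^0$ from $x_0=b_0$. All trial points of iteration $k$ lie within $2\kappa$ of $x_k$. Hence, whenever $z_k\le T_{i+1}$,

$$z_{k+1}-z_k\ge2^{-i-1}\lambda_k,\qquad\|x_{k+1}-x_k\|\le2\lambda_k\le2^{i+2}(z_{k+1}-z_k).\tag{4.1}$$

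By Lemma 2.2, $\lambda_k$ is bounded away from zero. Thus $z_k\to\infty$.

*Step 2: the iterates remain in a cone.* We claim that

$$\|Px_k\|\le5z_k.\tag{4.2}$$

Consider a step with $T_i\le z_{k+1}<T_{i+1}$, and put $Y=P(x_{k+1}-b_i)$. Since $x_{k+1}-Y=b_i+(z_{k+1}-T_i)w\in C$, we have $N_k^TY\ge0$. Using Lemma 4.1(2) and $\|n_i-\nu\|\le2^{-i-2}$, we get

$$Y^T(x_{k+1}-x_k)\le-\lambda_k\nu^T(x_{k+1}-b_i)\le2^{-i-2}\lambda_k\|x_{k+1}-b_i\|.$$

If $\|Y\|>z_{k+1}-T_i$, the last norm is at most $2\|Y\|$. In that case (4.1) gives $\|Y\|-\|P(x_k-b_i)\|\le z_{k+1}-z_k$.

Consequently, the quantity $V_k=\|P(x_k-b_i)\|-(z_k-T_i)$ satisfies $V_{k+1}\le\max\{V_k,0\}$ during these steps. It exceeds $\|Px_k\|-z_k$ by a number in $[0,2T_i]$. So the positive part of $\|Px_k\|-z_k$ never rises more than $2T_i$ above its value before these steps. It is zero initially, and $T_0+\dots+T_i\le2T_i$. This proves (4.2).

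*Step 3: affine functions that the run does not see.* For $i\ge1$, let $x^{(i)}$ be the last iterate with $z(x^{(i)})<T_i$. Then, for all $k$,

$$|e^T(x_k-x^{(i)})|\le2^{i+3}\bigl(|z_k-T_i|+2/\delta\bigr).\tag{4.3}$$

For $z_k\le T_{i+1}$, this follows from (4.1). For $z_k>T_{i+1}$, it follows from (4.2), since $5z_k+5T_i\le15(z_k-T_i)$.

Choose $e_i\in\{e,-e\}$ with $e_i^T(x^{(i)}-b_i)\le0$, and define

$$f_i(x)=\nu^Tx+q(T_i)-3\cdot2^{-i-1}(z(x)-T_i)+(\alpha_ie_i-n_i)^T(x-b_i)-M-\frac1\delta.$$

Then $\|\nabla f_i\|\le2^{1-i}$. The kink of $q$ at $T_i$ and Lemma 4.1(2) give

$$f_0(x)-f_i(x)\ge2^{-i-1}|z(x)-T_i|-\alpha_ie_i^T(x-b_i)+M+\frac1\delta,\qquad x\in C.\tag{4.4}$$

By (4.3), $f_0(x_k)-f_i(x_k)\ge M$ for all $k$. Since $f_0-f_i$ is 3-Lipschitz, $f_i\le f_0$ within distance $2\kappa+2$ of every iterate.

Let $f=\sup_{i\ge0}f_i$, which is finite and convex, and let $F=I-\operatorname{prox}_f$. If $x$ is an iterate or a trial point, then $f=f_0$ at $\operatorname{prox}_{f_0}(x)$. Since $f\ge f_0$ everywhere, $F(x)=F^0(x)$. The run on $F$ is therefore the same as the run on $F^0$, and $r_k\ge1$ for all $k$.

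*Step 4: approximate zeros.* At $b_i+D_ie_i$, we have $f_i-f_0\ge3$. Hence $f_i(u_i)>f_0(u_i)$ at $u_i=P_C(b_i+D_ie_i)$.

Fix $m\ge1$. Since $z(u_i)\ge T_i-1$ and $\|Pu_i\|\le2T_i+1$, inequality (4.4) shows that $f_j(u_i)<f_0(u_i)$ for $1\le j\le m$ and all large $i$. Near such a point $u_i$, the function $f$ equals $\sup_{j>m}f_j$, which is $2^{-m}$-Lipschitz. Thus $\|F(u_i)\|\le2^{-m}$.

It follows that $\inf_C\|F\|=0$, so (b) fails. □

### 4.2. The decay rate of the residual

Condition (1) of Theorem 3.3 holds if the residual is $o(1/\|u\|)$ along an unbounded sequence in $C$. This cannot be relaxed to $O(1/\|u\|)$.

**Proposition 4.2.** *For a half-space $C\subset\mathbb R^3$, there are a 1-Lipschitz monotone mapping $F$ and points $u_j\in C$ with $\|u_j\|\to\infty$ and $\sup_j\|u_j\|\|F(u_j)\|<\infty$, such that some run has $r_k\ge1$ for all $k$.*

*Proof.* Use coordinates $(a,b,h)$ and let $C=\{h\ge0\}$. Put $g(s)=-\log(1+s)$ for $s\ge0$ and $g(s)=-s$ for $s<0$. With $c=2+1/\delta$, let

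$$f=\max\Bigl\{h+c+g\Bigl(\frac{a+b}2\Bigr),\ g(a),\ g(b)\Bigr\},\qquad F=I-\operatorname{prox}_f.$$

By symmetry, the run from $0$ stays in the plane $a=b$. The points $x_k$ and $\psi_k$ have $h\ge-1/\delta$. Their proximal points lie in the same plane and have $h\ge-1-1/\delta$, where only the first function is active. So the third components of $F_k$ and $G_k$ equal one.

For $K>\exp(c)$, only the third function is active at $u_j=((2K-1)j-1,\ j-1,\ 0)$. Hence $\|F(u_j)\|\le1/j$. □

### 4.3. Growth of the Lipschitz constants

**Proposition 4.3.** *Let $\sigma=0$ and $C=\mathbb R^3$, and let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There are a smooth convex function $f$ and a constant $M$ with the following properties. The gradient $F=\nabla f$ is $M\Lambda(R)$-Lipschitz on $\{\|x\|\le R\}$ for every $R$, $\inf\|F\|=0$, and some run has $r_k\ge1$ for all $k$.*

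*Proof.* In coordinates $(h,y,z)$, we shall smooth a function of the form $q(z)+\max\{h+\omega(z),|y|\}$. Constants implicit in $\asymp$ depend only on the parameters of the algorithm.

*Step 1: the functions $q$ and $\omega$.* Put

$$A(g)=1+\frac{1+g^2}{1+\gamma(1+g^2)},\qquad S(g)=\frac{g^2}{\delta(1+g^2)^{3/2}}.$$

Since $S/A$ is analytic and nonconstant, we can choose a sufficiently small $g_0>0$ and numbers $g_{j+1}\in[g_j/2,2g_j/3]$ such that no ratio $S(g_j)/A(g_j)$ is an integer power of $\beta$.

Let $0=Z_0<Z_1<\cdots$ have nondecreasing gaps $T_j=Z_{j+1}-Z_j\ge10$, to be fixed in Step 4. Consider two convex piecewise linear functions with breakpoints $Z_1,Z_2,\dots$. The first has slope $-g_j$ on $[Z_j,Z_{j+1}]$, and the second has value $g_j^3$ at $Z_j$. Convolve them with a nonnegative even mollifier supported in $[-1,1]$, and call the results $q$ and $\omega$.

The functions $g=-q'$ and $\bar g=-q'-\omega'$ are positive and nonincreasing. For $z\ge0$,

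$$g\le\bar g\le2g,\qquad g(z+1)\ge g(z)/2,\qquad\omega\asymp g^3.$$

*Step 2: a model run.* Start at $(0,y_0,0)$, where $|y_0|\le g_0^3/2=\omega(0)/2$. Supply the algorithm with the value $(1,0,-\bar g(z))$ at iterates and the value $(0,\operatorname{sgn}y,-g(z))$ at trial points, taking $\operatorname{sgn}0=1$.

By induction, $x_k=(0,y_k,z_k)$ and $d_k=a_k(-1,0,\xi_k)$ with $a_k,\xi_k>0$, where $a_0=1$ and $\xi_0=\bar g(0)$. For a trial value $s=\beta^ma_k$, write $\tilde g=g(z_k+s\xi_k)$. The test (2.3) becomes

$$s\le\frac{\xi_k\tilde g}{\delta(1+\xi_k^2)\sqrt{1+\tilde g^2}}.\tag{4.5}$$

For the accepted value,

$$\lambda_k=\frac{\phi s\xi_k\tilde g}{1+\tilde g^2},\qquad y_{k+1}=y_k-\lambda_k\operatorname{sgn}y_k,\qquad z_{k+1}=z_k+\lambda_k\tilde g.$$

Since $\mu_k=0$, formula (2.2) gives

$$a_{k+1}=1+B_k,\qquad\xi_{k+1}=\frac{\bar g(z_{k+1})+B_k\xi_k}{1+B_k},\tag{4.6}$$

where

$$B_k=\frac{1+\bar g(z_{k+1})^2}{1+\xi_k(\bar g(z_k)-\tilde g)+\gamma\sqrt{(1+\bar g(z_{k+1})^2)(1+\xi_k^2)}}.$$

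In particular, $z_k$ and $\lambda_k$ do not depend on $y_0$.

For small $g_0$, we have $B_k/(1+B_k)\le\theta$, with $\theta<1/2$ depending only on $\gamma$. Also, $a_k\le2$, $\xi_k\le2g_0\le1/2$ and $z_{k+1}-z_k\le1$. Induction in (4.6) gives

$$g(z_k)\le\xi_k\le\frac{2g(z_k)}{1-2\theta}.$$

The right side of (4.5) is therefore $\asymp g(z_k)^2$, uniformly for $s\le2$. Hence the accepted $s$ is $\asymp g(z_k)^2$, $\lambda_k\asymp g(z_k)^4$, and $z_k\to\infty$. For small $g_0$, it follows that

$$s\ge2\omega(z_k)\ \text{ at every trial},\qquad|y_k|\le\omega(z_k)/2.\tag{4.7}$$

The second bound is proved by induction. If $|y_k|\ge\lambda_k$, then $|y_k|$ decreases by $\lambda_k$ while $\omega(z_k)$ decreases by less. Otherwise, $|y_{k+1}|\le\lambda_k\le\omega(z_{k+1})/2$.

*Step 3: avoiding $y=0$.* Call the steps with $Z_j\le z_k<Z_{j+1}$ stage $j$. We claim that there are positive numbers $\rho_j$ and $T_j^0$, independent of the gaps, with the following property. If $T_j\ge T_j^0$ for all $j$, then for some admissible $y_0$ we have $|y_k|\ge\rho_j$ throughout stage $j$, for every $j$. In this step, constants may depend on $j$ but not on the gaps.

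Call a step of stage $j$ *regular* if $Z_j+1\le z_k\le Z_{j+1}-2$. The number of other steps in the stage is bounded by a constant. At regular steps,

$$\tilde g=g_j,\qquad\bar g(z_k)=\bar g(z_{k+1})=g_j+\frac{g_j^3-g_{j+1}^3}{T_j}.$$

By (4.6), $\xi_k$ differs from this last value by at most $\theta^i$ at the $i$th regular step, counted from $i=0$.

For large $T_j$ and $i$, the number $a_k$ is thus close to $A(g_j)$, and the right side of (4.5) is close to $S(g_j)$. By the choice of $g_j$, the accepted exponent $m$ is then constant. For a fixed exponent, the formulas above are smooth in $\xi_{k-1}$ and $\xi_k$. Hence $\lambda_k=\lambda^*+O(\theta^i)$ at the $i$th regular step, where $\lambda^*$ is bounded below by a positive constant.

Suppose that the value $y$ on entering the stage ranges over a compact interval $J$ of length $l_j$, where $l_0=g_0^3$. During the stage, $y-y_k$ is a signed sum of the preceding step sizes. Keep the terms of the irregular steps and of the first $N$ regular steps, and replace the other step sizes by $\lambda^*$. This changes each sum by $O(\theta^N)$. All resulting sums lie in a set $E$, independent of $y$, that consists of $O(2^N)$ translates of $\lambda^*\mathbb Z$.

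The middle third of the longest component of $J\setminus E$ contains a compact interval $J'$ of length $l_{j+1}=c\,l_j2^{-N}$, at distance at least $l_{j+1}$ from $E$. Here $c>0$ is a constant. Because $\theta<1/2$, we can choose $N$, independently of the gaps, so that the error $O(\theta^N)$ is at most $l_{j+1}/2$.

For $y\in J'$, we then have $|y_k|\ge\rho_j:=l_{j+1}/2$ throughout the stage. By induction on $k$, the sign of $y_k$ is constant on $J'$, so the stage acts on $J'$ as a translation. Repeating the argument gives nested compact intervals of initial values. A common point proves the claim.

*Step 4: smoothing.* Decrease the $\rho_j$ so that $\rho_{j+1}\le\rho_j/2$ and $\rho_j\le g_{j+1}^3/4$. Now fix gaps $T_j\ge T_j^0$ so large that $\Lambda(Z_j)\ge1/\rho_{j+2}$ for $j\ge1$, and take $y_0$ from Step 3.

Construct $\rho$ in the same way as $\omega$, with value $\rho_{j+1}$ at $Z_j$ before mollification. It is positive, convex and decreasing. On $[Z_j,Z_{j+1}]$, it satisfies $\rho_{j+2}\le\rho\le\rho_j\le\omega/4$.

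Let $\chi$ be smooth, even and convex, with $\chi(s)=|s|$ for $|s|\ge1$. For $r>0$, the function

$$\mathcal M(a,b,r)=\frac{a+b}2+r\chi\Bigl(\frac{a-b}{2r}\Bigr)$$

is jointly convex and nondecreasing in each argument. It equals $\max\{a,b\}$ when $|a-b|\ge2r$. Its gradient is bounded and its Hessian is $O(1/r)$. Therefore

$$f(h,y,z)=q(z)+\mathcal M\bigl(h+\omega(z),\ \mathcal M(y,-y,\rho(z)),\ \rho(z)\bigr)$$

is smooth and convex, with Hessian $O(1+1/\rho(z))$. This gives the required Lipschitz bounds.

By (4.7) and Step 3, $\nabla f$ takes the model values at every iterate and trial point. Thus $r_k\ge1$. Finally, for large $z$,

$$\nabla f(-1,0,z)=(0,\,0,\,q'(z)+\chi(0)\rho'(z)),$$

which tends to zero as $z\to\infty$. □

### 4.4. The role of the trial points

**Proposition 4.4.** *Let $\sigma=0$ and $C=\mathbb R^3$. There is a Lipschitz monotone mapping $F$ with $\inf_u(1+\|u\|)\|F(u)\|=0$, and a run for which $\|F_k\|$ is a positive constant.*

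*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $\zeta=\exp(\mathrm i\theta)$, with $\theta>0$ small, and let $c=\frac23\exp(-\mathrm i\pi/6)$. For $R>0$ and $0<\eta\le1/2$, prescribe

$$x_k=(R\zeta^k,z_k),\qquad F_k=(Rc\zeta^k,0),\qquad G_k=-\eta^kv_k,\qquad v_k=x_{k+1}-x_k.$$

Here $z_0=0$, and $z_{k+1}>z_k$ is determined by

$$\|v_k\|^2=\phi\,v_k^Td_k.\tag{4.8}$$

Implicit constants below are independent of $\theta$, $R$, $\eta$ and the indices.

We show by induction that $d_k=(-Ra_kc\zeta^k,0)$, with $a_0=1$, $1\le|a_k|\le2$ and $|\arg a_k|\le\theta$. Given this, $v_k^Td_k=R^2(\theta|a_k|/3+O(\theta^2))$. So (4.8) is solvable, and $z_{k+1}-z_k\asymp R\sqrt\theta$. Also $\mu_k=0$, and (2.2) gives

$$a_{k+1}=1+B_k\zeta^{-1}\frac{a_k}{|a_k|},\qquad B_k=\frac1{1+\gamma}+O(\theta)\in(0,1).$$

Hence $|\arg a_{k+1}|\le(|\arg a_k|+\theta)/2$, which completes the induction. Moreover, $a_k=a+O(\theta)$ for $k\ge1$, where $a=1+1/(1+\gamma)$.

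Assign $G_k$ to the point $\psi_k=x_k+d_k=(R\zeta^k(1-a_kc),z_k)$. By (4.8), the test (2.3) for $\vartheta=1$ reads $\|v_k\|\ge\phi\delta\|d_k\|^2$. It holds if $R$ is small relative to $\sqrt\theta$. Again by (4.8), the update is $x_k+v_k=x_{k+1}$.

It remains to extend these data to a monotone mapping. We check that, for some $\mu>0$, every pair of prescribed points satisfies

$$(F(x)-F(x'))^T(x-x')\ge\mu\|F(x)-F(x')\|^2.\tag{4.9}$$

For two iterates, this follows from $\operatorname{Re}c>0$.

For an iterate and a trial point, note that $|1-sc|^2\le0.47$ for real $s\in[1,2]$. Thus $|1-a_kc|\le0.7$ for small $\theta$, and

$$F_j^T(x_j-\psi_k)\ge\frac23R^2\Bigl(\frac{\sqrt3}2-0.7\Bigr)\ge\frac{R^2}{10}.$$

Also, $v_k^T(x_j-\psi_k)\ge-O(\theta R^2(k+1))$. Since $\eta^k(k+1)\le1$, we obtain $(F_j-G_k)^T(x_j-\psi_k)\ge R^2/20$ for small $\theta$. This suffices, because $\|F_j-G_k\|=O(R)$.

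For two trial points with $j>k$, the complex part of $\psi_j-\psi_k$ is $O(R\theta(j-k))$ if $k\ge1$. If $k=0$, there is the additional term $(a-1)d_0$, whose inner product with $v_0$ is positive. Hence there are constants $c_1,c_2>0$ such that, for small $\theta$,

$$v_k^T(\psi_j-\psi_k)\ge c_1\theta R^2(j-k),\qquad|v_j^T(\psi_j-\psi_k)|\le c_2\theta R^2(j-k).$$

Take $\eta\le c_1/(2c_2)$. Then $(G_j-G_k)^T(\psi_j-\psi_k)\ge c_1\theta R^2\eta^k/2$, whereas $\|G_j-G_k\|^2=O(\theta R^2\eta^{2k})$. This proves (4.9).

By (4.9), $I-2\mu F$ is nonexpansive on the prescribed points. By Kirszbraun's theorem [18], it extends to a nonexpansive mapping $T$ on $\mathbb R^3$. The mapping $F=(I-T)/(2\mu)$ is monotone and Lipschitz, and it generates the prescribed run. Finally, $\|F_k\|=2R/3$ and $(1+\|\psi_k\|)\|G_k\|\to0$. □

## 5. Conclusions

For uniformly continuous monotone mappings, the solvability assumption of [1, Theorem 3.4] can be replaced by $\inf_C\|F\|=0$ exactly when $n\le2$, $C=\mathbb R^n$, or $C$ lies within a bounded distance of a line. With the original line search, the conclusion must take the trial points into account. With one extra test, it holds for the iterates themselves. On every other constraint set, the method fails from some starting point for some Lipschitz convex gradient, although the conditions of Theorem 3.3 remain sufficient there.

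The study is theoretical and reports no numerical experiments. Proposition 4.3 concerns only $\sigma=0$, and we have not determined how fast the local Lipschitz constants may grow when $\sigma>0$.
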